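\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Blind spherical deconvolution beyond the blockwise SVD rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deconvolution on the sphere $\Sp^d$ when the operator is observed with noise of level $\delta$. Delattre, Hoffmann, Picard and Vareschi found the minimax rate over all block-diagonal operators with degree of ill-posedness $\nu$. We ask whether this rate remains optimal when the operator really is the convolution with a probability density on the rotation group. In general it does not. Outside the parametric zone, and for densities with $L^1$-smoothness $\beta\in[0,\nu]$, the optimal rate is polynomially faster exactly when $2(\nu-\beta)<d-1$. This covers the Laplace kernel in every dimension $d\ge2$ and, for $2\nu<d-1$, densities with no smoothness at all. For signals of low smoothness $s$, the exponent of $\delta^2$ is $2s/(2\nu+\alpha)$ with $\alpha=2(\nu-\beta)$, which realises an interpolation conjectured by these authors. For $\beta>0$ we determine the minimax risk up to constants. An intermediate regime appears, with a logarithmic factor that is present for $d\ge3$ and absent for $d=2$.
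\end{abstract}

\section{Introduction}
\subsection{Motivation}
Let $d\ge2$ and let $G=SO(d+1)$ carry its Haar probability measure. A signal $f\in L^2(\Sp^d)$ blurred by a random rotation with density $g$ becomes
\begin{equation}\label{conv}
Kf(x)=\int_G g(r)f(r^{-1}x)\,dr .
\end{equation}
In the blind version of the problem, $f$ has to be recovered from
\begin{equation}\label{model}
y_n=Kf+n^{-1/2}\dot W,\qquad K_\delta=K+\delta\dot B,
\end{equation}
where $\dot W$ and $\dot B$ are independent Gaussian white noises. The operator $K$ preserves each space of spherical harmonics, on which it acts as a full matrix.

Delattre, Hoffmann, Picard and Vareschi \cite{DHPV} abstracted this property into the notion of blockwise SVD. For $f$ of Sobolev smoothness $s$ and blocks with singular values of order $\ell^{-\nu}$, they showed that the minimax squared error is, up to logarithms,
\begin{equation}\label{old}
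n^{-2s/(2s+2\nu+d)}\vee(\delta^2)^{1\wedge 2s/(2\nu+d-1)} .
\end{equation}
The term $d-1$ is the price of non-diagonal blocks. They conjectured that suitable conditions on $K$ would replace it by any $\alpha\in[0,d-1]$.

Spherical deconvolution with known $g$ is well understood \cite{HHK,KK,KPP}. Noisy operators were studied in \cite{EK,HR}, and in the diagonal case in \cite{Neu,CH,JS}. Vareschi \cite{Var} extended the spherical analysis to Besov signals and $L^p$ losses, again under a spectral condition on the blocks. We know of no rate for \eqref{conv}--\eqref{model} that exploits the fact that $K$ is an \emph{average of rotations}. The lower bound of \cite{DHPV} does not take this into account either: it perturbs every entry of a block independently, and the result need not come from a probability density. This leaves three tasks.
\begin{itemize}
\item[i)] Decide whether \eqref{old} is optimal for operators of the form \eqref{conv}.
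\item[ii)] Find the minimax rate in terms of the $L^1$-smoothness of $g$, and an estimator that does not need to know this smoothness.
\item[iii)] Draw the consequences for the usual kernels and for the conjectured exponents.
\end{itemize}

\subsection{Main results and organisation of the paper}
If $v$ is a spherical harmonic of degree $\ell$, then $Kv$ lies in the convex hull of the orbit of $v$. This orbit spans a space of dimension about $\ell^{d-1}$, but its metric entropy is only of order $\log\ell$. Hence $Kv$ can be estimated much more accurately than the noise in a block suggests. Section \ref{sec:est} builds an estimator on this observation. Theorems \ref{upper} and \ref{lower} in Section \ref{sec:main} answer i) and ii), and Section \ref{sec:app} treats examples. The proofs are in Section \ref{sec:proofs}. The main work is in the lower bounds, where the competing kernels must be nonnegative and satisfy the constraints at all frequencies at once. We construct them from Gaussian beams and from exponentials of random waves.

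\section{Estimation by denoising on orbits}\label{sec:est}
\subsection{The class of kernels}
Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$. Its dimension is $N_\ell\asymp\ell^{d-1}$, and $G$ acts on it by $\pi_\ell(r)v=v(r^{-1}\cdot)$. For $u\in L^1(G)$ put $\widehat u(\ell)=\int u(r)\pi_\ell(r)dr$. With $K_\ell=\widehat g(\ell)$, the model \eqref{model} reduces to
\[
y_\ell=K_\ell f_\ell+n^{-1/2}\eta_\ell,\qquad K_{\delta,\ell}=K_\ell+\delta B_\ell ,
\]
where the vectors $\eta_\ell$ and the matrices $B_\ell$ have independent standard Gaussian entries, and $K_0=1$. We write $\|\cdot\|$ for Euclidean and operator norms. The signal belongs to
\[
\mathcal W^s(M)=\Big\{f:\ \sum_{\ell\ge0}(1\vee\ell)^{2s}\|f_\ell\|^2\le M^2\Big\}.
\]
Our first assumption is the spectral condition of \cite{DHPV}, imposed on a true convolution.

\begin{assumption}\label{A1}
The function $g$ is a probability density, and for some $\nu>0$,
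\[
\sup_{\ell\ge1}\ell^{-\nu}\|K_\ell^{-1}\|\le Q_1,\qquad \sup_{\ell\ge1}\ell^{\nu}\|K_\ell\|\le Q_2 .
\]
\end{assumption}

Let $\Delta$ be the Laplacian of $G$, normalised so that it multiplies the coefficients of $\pi_\ell$ by $-\lambda_\ell=-\ell(\ell+d-1)$. Let $\Pi_t$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue less than $t^2$, and set
\[
|u|_\beta=\sup_{t\ge1}\ t^\beta\inf_{p\in\Pi_t}\|u-p\|_1 .
\]
For $\beta>0$ this seminorm defines the Besov space $B^\beta_{1,\infty}(G)$.

\begin{assumption}\label{A2}
For some $\beta\in[0,\nu]$, we have $|g|_\beta\le R$.
\end{assumption}

Every density satisfies $|g|_0\le1$, so Assumption \ref{A2} is void when $\beta=0$ and $R\geq1$. Values $\beta>\nu$ are incompatible with Assumption \ref{A1}. We denote by $\mathcal G^{\nu,\beta}(Q,R)$ the set of densities that satisfy both assumptions.

For $v,h\in H_\ell$, let $[h]_v=\max_{r\in G}|\ip{\pi_\ell(r)v}{h}|$. Note that $[h]_v=[v]_h$. Since $\widehat p(\ell)=0$ for $p\in\Pi_\ell$, Assumption \ref{A2} gives
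\begin{equation}\label{atomic}
|\ip{K_\ell v}{h}|\vee|\ip{K_\ell^Tv}{h}|\le R\ell^{-\beta}[h]_v,\qquad \ell\ge1 .
\end{equation}

\subsection{Reconstruction with noisy data}\label{sec:def}
Fix $\ell\ge1$ and a constant $A>0$. For a unit vector $v\in H_\ell$, consider the convex set
\[
\mathcal C_v=\big\{h\in H_\ell:\ \|h\|\le N_\ell^{1/2},\ [h]_v\le A(\log 2\ell)^{1/2}\big\}.
\]
Given a matrix $X$ observed at noise level $\sigma$, define
\begin{equation}\label{denoiser}
D(X,v)=Xv-\proj_{\sigma\mathcal C_v}(Xv),
\end{equation}
and extend $D$ to all $v$ by positive homogeneity. This is a form of atomic soft thresholding \cite{BTR}, in which the atoms are the rotations of $v$.

We insert \eqref{denoiser} in a Landweber iteration. Let $\gamma=1-(Q_1Q_2)^{-2}$, and let $T\ge1$ be the smallest integer with $\gamma^T\le\delta$. From $K_\delta$ we generate independent noisy versions $X_j,X_j'$ of $K$, for $1\le j\le T$, both at noise level $2j\delta$. This is the usual cloning of Gaussian data (see \cite{Nem}). It is possible because $2\sum_j(2j)^{-2}<1$, and because the law of such versions given their precision-weighted mean does not depend on $K$. Put
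\[
\widetilde y_\ell=\Big(1-\frac{2(N_\ell/n)^{1/2}}{\|y_\ell\|}\Big)_+y_\ell,\qquad \mu=Q_2\ell^{-\nu},\qquad \mathcal B=\{x\in H_\ell:\|x\|\le Q_1\ell^\nu\|\widetilde y_\ell\|\}.
\]
Start from $x_T=0$ and compute, for $j=T,\dots,1$,
\begin{equation}\label{iter}
x_{j-1}=\proj_{\mathcal B}\Big(x_j+\mu^{-2}D\big((X'_{j,\ell})^T,\ \widetilde y_\ell-D(X_{j,\ell},x_j)\big)\Big).
\end{equation}
The estimator $\widehat f_{n,\delta}$ has components $\widehat f_\ell=x_0$ for $\ell\ge1$, and $\widehat f_0=y_0$. Almost surely, only finitely many of them are nonzero.

\section{Main results}\label{sec:main}
\subsection{Minimax rates of convergence}
Set
\[
a=2\nu-\beta,\qquad b=2\nu+d-1,\qquad \mathcal L=|\log\delta|^{1/2},
\]
and let $\mathcal L_d=\mathcal L$ for $d\ge3$ and $\mathcal L_2=1$. The condition $2a<b$ means $2(\nu-\beta)<d-1$. Define
\[
\Psi(\delta)=\begin{cases}
(\delta^2)^{1\wedge 2s/b}&\text{if }2a\ge b\text{ or }2s\ge b\quad\text{(block regime)},\\[2pt]
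\delta^2(\mathcal L_d/\delta)^{(b-2s)/(b-a)}&\text{if }2a<b\text{ and }a<2s<b\quad\text{(intermediate regime)},\\[2pt]
(\delta\mathcal L)^{2s/a}&\text{if }2a<b\text{ and }2s\le a\quad\text{(sparse regime)}.
\end{cases}
\]
In the last two regimes, $\Psi(\delta)$ is smaller than the $\delta$-term of \eqref{old} by a power of $\delta$. For an estimator $\widehat f$, write
\[
\mathcal R(\widehat f)=\sup_{f\in\mathcal W^s(M),\ g\in\mathcal G^{\nu,\beta}(Q,R)}\E\|\widehat f-f\|^2 .
\]
The constants in $\lesssim$ and $\gtrsim$ may depend on the fixed parameters, but never on $n$, $\delta$ or a frequency.

\begin{theorem}[Upper bounds]\label{upper}
Let $s,M>0$, $n\ge1$ and $0<\delta\le1/2$. There is an estimator $\widehat f$ such that
\[
\mathcal R(\widehat f)\lesssim n^{-2s/(2s+2\nu+d)}\vee\Psi(\delta).
\]
If $A\ge A_0(d)$, one can take $\widehat f=\widehat f_{n,\delta}$, except in the intermediate regime with $d=2$. In that case $\widehat f_{n,\delta}$ satisfies the bound with $\mathcal L$ in place of $\mathcal L_2$, and the variant of Section \ref{sec:d2} satisfies it as stated.
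\end{theorem}

\begin{theorem}[Lower bounds]\label{lower}
Suppose that some density $g_0$ satisfies the three bounds in Assumptions \ref{A1} and \ref{A2} strictly. For all $n\ge1$ and all small enough $\delta$,
\[
\inf_{\widehat f}\mathcal R(\widehat f)\gtrsim n^{-2s/(2s+2\nu+d)}\vee\Psi(\delta),
\]
except that in the sparse regime with $\beta=0$, the term $\Psi(\delta)$ is replaced by $\delta^{s/\nu}$. The bound in $\delta$ holds even if $Kf$ is observed exactly.
\end{theorem}

The minimax risk is thus known up to constants, unless $\beta=0$ and $s\le\nu<(d-1)/2$. In that case our two bounds differ by the factor $|\log\delta|^{s/(2\nu)}$, and we have not closed this gap.

\subsection{Discussion}
\subsubsection*{Between diagonal and full blocks}
In the sparse regime, the rate is $(\delta^2|\log\delta|)^{2s/(2\nu+\alpha)}$ with $\alpha=2(\nu-\beta)$, up to the logarithmic gap just mentioned. This is the form conjectured in \cite[Section 3.2]{DHPV}. The parameter $\alpha$ is twice the gap between the spectral smoothness and the $L^1$-smoothness of $g$, and it requires no preferred basis within the blocks. When $\beta=\nu$, full blocks cost only a logarithm relative to the diagonal rate $\delta^{2s/\nu}$. However, the conjectured form stops at $2s=a$. The parametric rate still requires $2s\ge b$, whatever $\beta$ is.

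\subsubsection*{Relation to other works}
The estimator of \cite{DHPV} discards all frequencies above $\delta^{-2/b}$. Its maximal risk is therefore at least of order $\delta^{4s/b}$ on any class of kernels, and it is polynomially suboptimal in the sparse and intermediate regimes. The gains in \cite{HR} rest on sparsity of the operator in a fixed wavelet basis, and those in \cite{RT} on sparsity of the signal. Here the dictionary is the orbit of the current iterate. The risk of \eqref{denoiser} has the form known from convex aggregation \cite{Nem,Tsy03}. Lower bounds for aggregation do not transfer to our problem, because all blocks carry information on the same $g$. The difference between $d=2$ and $d\ge3$ comes from this. The operator $K$ determines $g$ when $d=2$, while for $d\ge3$ most Fourier coefficients of $g$ do not act on $L^2(\Sp^d)$.

\subsubsection*{Adaptation and computation}
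The estimator $\widehat f_{n,\delta}$ does not use $s$, $M$, $\beta$ or $R$. It does use $\nu$ and $Q$. In the definition of $\mathcal C_v$, one may replace $G$ by a net of mesh $\ell^{-1}N_\ell^{-1/2}$, which changes $[h]_v$ by $O(1)$. For fixed $d$, each step of \eqref{iter} is then a convex program of size polynomial in $\ell$. The variant of Section \ref{sec:d2} uses $\beta$, and we do not claim that it is computationally efficient. As in \cite{DHPV}, the signal $f$ is not required to be nonnegative.

\section{Application to some classes of kernels}\label{sec:app}
\subsection{Laplace and Bessel kernels}
Let $p_\tau$ be the heat kernel of $G$, and let $g_\nu=\Gamma(\nu/2)^{-1}\int_0^\infty\tau^{\nu/2-1}e^{-\tau}p_\tau\,d\tau$. This density has blocks $(1+\lambda_\ell)^{-\nu/2}I$. By \eqref{facts} below, the $L^1$-distance from $p_\tau$ to $\Pi_t$ is $O(1\wedge(t^2\tau)^{-m})$ for every $m$. Integrating in $\tau$ gives $|g_\nu|_\nu<\infty$. So for large enough $Q_1,Q_2,R$, Theorem \ref{lower} applies with $g_0=g_\nu$ and any $\beta\le\nu$.

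Suppose that this blur is followed, with probability $\kappa<1/2$, by a rotation with an arbitrary unknown law $\mathsf m$. The blocks become $(1+\lambda_\ell)^{-\nu/2}((1-\kappa)I+\kappa\widehat{\mathsf m}(\ell))$. They are in general full, and both assumptions still hold with $\beta=\nu$.

The Laplace kernel on $\Sp^2$, used in the simulations of \cite{DHPV}, is $g_2$. For $d=\nu=\beta=2$, the contributions of $\delta$ to the minimax risk compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
&$s\le1$&$1<s<5/2$&$s\ge5/2$\\\hline
Block-diagonal operators \cite{DHPV}&$\delta^{4s/5}$&$\delta^{4s/5}$&$\delta^2$\\\hline
Convolutions with $g\in\mathcal G^{2,2}(Q,R)$&$\delta^s|\log\delta|^{s/2}$&$\delta^{(2s+1)/3}$&$\delta^2$\\\hline
\end{tabular}
\end{center}

\subsection{Arbitrary probability densities}
Take $\beta=0$ and $R>1$, so that only Assumption \ref{A1} remains. The rate \eqref{old} is then optimal if and only if $2\nu\ge d-1$ or $2s\ge b$. If $2\nu<d-1$ and $s\le\nu$, the rate in $\delta$ is $\delta^{s/\nu}$ up to a logarithm, with an exponent that does not depend on the dimension. On $\Sp^2$, for $\nu<1/2$ and $\nu<s<\nu+1/2$, it is exactly $\delta^{1+2(s-\nu)}$.

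\section{Proofs}\label{sec:proofs}
\subsection{Preliminary estimates}
We use three standard facts on compact Lie groups \cite{CKP,VSC}. For each integer $m\ge1$ and each $\varphi\in C_c^\infty(0,\infty)$, uniformly in $t>0$,
\begin{equation}\label{facts}
\begin{gathered}
\inf_{p\in\Pi_t}\|u-p\|_1\lesssim t^{-2m}\|\Delta^mu\|_1,\qquad
\|\Delta^me^{\Delta/t^2}u\|_1\lesssim t^{2m}\|u\|_1,\\
\|\varphi(-\Delta/t^2)u\|_1\lesssim\|u\|_1 .
\end{gathered}
\end{equation}
Fix from now on an integer $m>\nu/2$. The first inequality implies that, for $t\ge1$,
\begin{equation}\label{besov}
|u|_\beta\lesssim t^\beta\big(\|u\|_1+t^{-2m}\|\Delta^mu\|_1\big).
\end{equation}
The $\pi_\ell$ are absolutely irreducible and pairwise inequivalent, so Schur orthogonality applies to them.

\begin{lemma}\label{den}
Let $A\ge A_0(d)$, and let $X=K_\ell+\sigma B$ with $B$ a standard Gaussian matrix. For every unit vector $v\in H_\ell$,
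\[
\E\|D(X,v)-K_\ell v\|^2\lesssim\sigma^2N_\ell\wedge\big(\sigma\ell^{-\beta}(\log2\ell)^{1/2}+\sigma^2\big).
\]
The same bound holds for the transposed matrices.
\end{lemma}
\begin{proof}
Write $N=N_\ell$, $z=K_\ell v$ and $Xv=z+\sigma\xi$, where $\xi$ is standard Gaussian. The first bound follows from $\|D(X,v)-z\|\le\sigma\|\xi\|+\sigma N^{1/2}$.

The map $r\mapsto\pi_\ell(r)v$ is $C\ell$-Lipschitz with values in the unit sphere. Dudley's inequality therefore gives $\E[\xi]_v\lesssim(\log2\ell)^{1/2}$. By Gaussian concentration, the event $[\xi]_v>A(\log2\ell)^{1/2}$ has probability at most $N^{-2}$ when $A\ge A_0(d)$. Let $\xi'$ be the projection of $\xi$ on $\mathcal C_v$. Outside this event $\|\xi-\xi'\|\le(\|\xi\|-N^{1/2})_+$, and in all cases $\|\xi-\xi'\|\le\|\xi\|$. Hence $\E\|\xi-\xi'\|^2\lesssim1$.

Let $p=\proj_{\sigma\mathcal C_v}(z+\sigma\xi')$ and $D'=z+\sigma\xi'-p$. Since $\sigma\xi'\in\sigma\mathcal C_v$, we have $\ip{D'}{\sigma\xi'-p}\le0$, that is, $\ip{D'}{D'-z}\le0$. By \eqref{atomic},
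\[
\|D'-z\|^2\le\ip{z}{p-\sigma\xi'}\le2\sigma AR\ell^{-\beta}(\log2\ell)^{1/2}.
\]
The identity minus a convex projection is $1$-Lipschitz, so $\|D(X,v)-D'\|\le\sigma\|\xi-\xi'\|$. This proves the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{sec:up}
\paragraph{The iteration.} Fix $\ell\ge1$. Suppose that for some $\epsilon_\ell\gtrsim\delta$, all $j$ and all $v$,
\begin{equation}\label{eps}
\E\|D(X_{j,\ell},v)-K_\ell v\|^2\le(j\epsilon_\ell\mu\|v\|)^2,
\end{equation}
and that the same holds for the transposes. Condition on $y_n$. Put $x^*=K_\ell^{-1}\widetilde y_\ell$, and let $\varrho$ be the radius of $\mathcal B$. Then $\|x^*\|\le\varrho\le Q_1Q_2\|x^*\|$. Write $\|\cdot\|_*$ for the conditional root mean square norm. We claim that
\begin{equation}\label{claim}
\|x_0-x^*\|_*\lesssim(1\wedge\epsilon_\ell)\|x^*\| .
\end{equation}
Since $x_0\in\mathcal B$, we may assume $\epsilon_\ell\le1$. At step $j$, set
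\[
e=D(X_{j,\ell},x_j)-K_\ell x_j,\qquad z=K_\ell(x^*-x_j)-e,\qquad e'=D((X'_{j,\ell})^T,z)-K_\ell^Tz .
\]
Each version of $K$ is independent of the vector to which it is applied. Thus $\|e\|_*\le j\epsilon_\ell\mu\varrho$ and $\|e'\|_*\le j\epsilon_\ell(2+j\epsilon_\ell)\mu^2\varrho$. Before projection, the new iterate differs from $x^*$ by
\[
(I-\mu^{-2}K_\ell^TK_\ell)(x_j-x^*)-\mu^{-2}K_\ell^Te+\mu^{-2}e' .
\]
It follows that $\|x_{j-1}-x^*\|_*\le\gamma\|x_j-x^*\|_*+4j^2\epsilon_\ell\varrho$. Hence $\|x_0-x^*\|_*\le\gamma^T\varrho+4\epsilon_\ell\varrho\sum_jj^2\gamma^{j-1}$, which proves \eqref{claim}.

\paragraph{The error in the signal.} We have both
\begin{align*}
\|\widetilde y_\ell-K_\ell f_\ell\|&\le n^{-1/2}(2N_\ell^{1/2}+\|\eta_\ell\|),\\
\|\widetilde y_\ell-K_\ell f_\ell\|&\le2\|K_\ell f_\ell\|+n^{-1/2}(\|\eta_\ell\|-2N_\ell^{1/2})_+ .
\end{align*}
Therefore $\E\|x^*-f_\ell\|^2\lesssim\|f_\ell\|^2\wedge(\ell^b/n)+\ell^{2\nu}e^{-N_\ell/2}/n$. We sum over $\ell$, splitting at $n^{1/(2s+2\nu+d)}$, and use \eqref{claim}. This gives
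\begin{equation}\label{risk}
\mathcal R(\widehat f_{n,\delta})\lesssim n^{-2s/(2s+2\nu+d)}+\sup_{\ell\ge1}\ell^{-2s}(1\wedge\epsilon_\ell^2).
\end{equation}

\paragraph{The error in the operator.} Note that $1\wedge\delta^2\ell^{2\nu}\le\delta\ell^\nu\le\delta\ell^a$. By Lemma \ref{den}, we can therefore choose $\epsilon_\ell$ in \eqref{eps} with
\begin{equation}\label{three}
1\wedge\epsilon_\ell^2\lesssim\min\big\{1,\ \delta^2\ell^b,\ \delta\ell^a(\log2\ell)^{1/2}\big\}.
\end{equation}
In the block regime, the first two terms bound the supremum in \eqref{risk} by $(\delta^2)^{1\wedge2s/b}$. In the sparse regime, use the third term below $\ell_*=(\delta\mathcal L)^{-1/a}$ and the first above it. The supremum is then $O(\ell_*^{-2s})$. In the intermediate regime, use the second term below $\ell_*=(\mathcal L/\delta)^{1/(b-a)}$ and the third above it. The supremum is then $O(\delta^2\ell_*^{b-2s})$. This proves all the assertions about $\widehat f_{n,\delta}$.

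\subsection{Proof of Theorem \ref{upper}, completion: the case $d=2$}\label{sec:d2}
Let $d=2$, and redefine $\ell_*=\delta^{-1/(b-a)}=\delta^{-1/(\beta+1)}$. For $\ell>\ell_*$ we replace $D$ by a denoiser that uses the neighbouring blocks as well. Put
\[
N=N_\ell,\qquad \tau^2=\delta\ell^\beta,\qquad t=N\tau^2\ge1,\qquad p=2+\log t .
\]
Let $X=(K_i+\sigma B_i)_i$ be a version of $K$ at noise level $\sigma=2j\delta$. Choose $\varphi\in C_c^\infty(1/2,2)$ with $0\le\varphi\le1$ and $\varphi(1)=1$. The $\pi_i$ exhaust the irreducible representations of $SO(3)$, so by the Peter--Weyl theorem we observe
\[
\widetilde g=\sum_i\varphi(\lambda_i/\lambda_\ell)N_i\ip{X_i}{\pi_i(\cdot)}_{\HS}=\bar g+\sigma Z,\qquad \bar g=\varphi(-\Delta/\lambda_\ell)g .
\]
Here $Z$ is a centred Gaussian function with $\E(\int Zu)^2\lesssim N\|u\|_2^2$. The multiplier annihilates $\Pi_{\sqrt{\lambda_\ell/2}}$, so \eqref{facts} gives $\|\bar g\|_1\lesssim\ell^{-\beta}$.

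For a unit vector $v$, put $\phi_h(r)=\ip{\pi_\ell(r)v}{h}$. Then $\|\phi_h\|_2=N^{-1/2}\|h\|$ and $\int\bar g\phi_h=\ip{K_\ell v}{h}$. Let $S_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, and define $D(X,v)$ as a measurable minimiser over $z\in H_\ell$ of
\[
\sup_{\|h\|\le1}\Big|\int\widetilde g\,S_\tau(\phi_h)-\ip zh\Big| .
\]
Comparing with $z=K_\ell v$ and using $|S_\tau(x)-x|\le\tau$, we get
\begin{equation}\label{dantzig}
\|D(X,v)-K_\ell v\|\lesssim\ell^{-\beta}\tau+\sigma\sup_{\|h\|\le1}|Y_h|,\qquad Y_h=\int Z\,S_\tau(\phi_h).
\end{equation}
By Chebyshev's inequality, $S_\tau(\phi_h)$ vanishes outside a set of measure at most $1/t$. Since $t^{1/p}\le e$, H\"older's inequality gives
\[
\big(\E(Y_h-Y_{h'})^2\big)^{1/2}\lesssim\|h-h'\|\wedge\tau^{-1}\|\phi_{h-h'}\|_p .
\]
We now use the dual Sudakov inequality \cite[Section 3.3]{LT}, in the manner of \cite{BLM}. It states that, for any norm, the $\epsilon$-entropy of the Euclidean unit ball is at most a constant times $(\mathsf M/\epsilon)^2$, where $\mathsf M$ is the expected norm of a standard Gaussian vector $\xi$. Each $\phi_\xi(r)$ is standard Gaussian, so $\E\|\phi_\xi\|_p\le p^{1/2}$. In the metric of $Y$, the unit ball therefore has bounded diameter, and $\epsilon$-entropy at most a constant times
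\[
N\log(C/\epsilon)\ \wedge\ p/(\tau\epsilon)^2 .
\]
Split Dudley's integral at $\epsilon=t^{-1/2}$ and use the equivalence of Gaussian moments. We obtain $\E\sup_h|Y_h|^2\lesssim p^3/\tau^2$. By \eqref{dantzig}, the bound \eqref{eps} now holds with
\[
\epsilon_\ell^2\asymp\delta\ell^a\log^3(e\ell/\ell_*).
\]
The transposed blocks are those of $r\mapsto g(r^{-1})$, which belongs to the same class, so they are covered too. The argument leading to \eqref{risk} needs no independence between blocks and applies unchanged. Since $2s>a$, the supremum in \eqref{risk} over $\ell>\ell_*$ is $O(\delta\ell_*^{a-2s})=O(\delta^2\ell_*^{b-2s})$. Over $\ell\le\ell_*$, the same bound follows from \eqref{three}. \qed

\subsection{Proof of Theorem \ref{lower}}
For the term in $n$, fix $g=g_0$ and take a singular value decomposition of each block. This leaves $\mathcal W^s(M)$ unchanged. The result is a diagonal sequence model with $N_\ell$ singular values of order $\ell^{-\nu}$ at level $\ell$, for which the bound is classical (see \cite{KK,Tsy09}). We turn to the term in $\delta$.

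\subsubsection*{Preliminaries: reduction to a family of densities}
\begin{lemma}\label{red}
Let $L\ge1$, $\rho>0$, and let $v\in H_L$ be a unit vector. Let $(u_\theta)_{\theta\in\Theta}$ be a finite family of at least three probability densities on $G$. Suppose that, for a constant $C_0$ and all $\theta\ne\theta'$:
\begin{itemize}
\item[(a)] $|u_\theta|_\beta\le C_0$, and $\|\widehat u_\theta(\ell)\|\le C_0\ell^{-\nu}$ for all $\ell\ge1$;
\item[(b)] $\|(\widehat u_\theta(L)-\widehat u_{\theta'}(L))v\|\ge\rho/C_0$, and $\sum_\ell\|\widehat u_\theta(\ell)-\widehat u_{\theta'}(\ell)\|_{\HS}^2\le C_0^2\rho^2$;
\item[(c)] $\rho^2\le C_0\delta^2\log|\Theta|$.
\end{itemize}
Then $\inf_{\widehat f}\mathcal R(\widehat f)\gtrsim L^{2\nu-2s}\rho^2$, even if $Kf$ is observed exactly.
\end{lemma}
\begin{proof}
Let $g_\theta=(1-\kappa)g_0+\kappa u_\theta$, with blocks $K^\theta_\ell$. By (a), these densities belong to $\mathcal G^{\nu,\beta}(Q,R)$ when $\kappa$ is a small enough constant. Fix $\theta_0\in\Theta$, and put
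\[
\varsigma=\frac{ML^{-s}}{Q_1Q_2},\qquad f^\theta=\varsigma(K_L^\theta)^{-1}K_L^{\theta_0}v\in H_L .
\]
Then $f^\theta\in\mathcal W^s(M)$, and $K^\theta f^\theta$ does not depend on $\theta$. By (a), we also have $\|f^\theta-\varsigma v\|\le2\kappa C_0Q_1\varsigma$. From the identity $K_L^\theta(f^\theta-f^{\theta'})=(K_L^{\theta'}-K_L^\theta)f^{\theta'}$ and (b),
\[
Q_2L^{-\nu}\|f^\theta-f^{\theta'}\|\ge\kappa\varsigma\rho\,\big(C_0^{-1}-2\kappa C_0^2Q_1\big).
\]
For small $\kappa$, the signals are thus separated by a constant times $L^{\nu-s}\rho$. By (b) and (c), the Kullback divergences between the laws of the observations are at most $\frac12\kappa^2C_0^3\log|\Theta|$. Decreasing $\kappa$ if necessary, we conclude by Fano's inequality \cite[Theorem 2.5]{Tsy09}.
\end{proof}

\subsubsection*{Kernels built from Gaussian beams}
Highest weight harmonics, or Gaussian beams, are the classical examples of concentration along a great circle \cite{Sog}, and large almost orthogonal families of them appear in \cite{Han}. We use their matrix coefficients, which concentrate on a set of measure about $1/N_L$ in $G$.

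\begin{lemma}\label{beams}
Let $L$ be even and larger than a constant. Let $k\ge4$ and $J$ be integers, and let $w>0$. Suppose that
\[
4k\le J\le8kL^{\beta/2}\wedge\frac{N_{L/2}}{128},\qquad w\sqrt k\le L^{-\nu},\qquad16wk\le L^{-\beta},\qquad w^2\lesssim\delta^2\log(J/k).
\]
Then $\inf_{\widehat f}\mathcal R(\widehat f)\gtrsim L^{2\nu-2s}kw^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: one beam and its envelope.} Let $z=2^{-1/2}(1,i,0,\dots,0)^T$ and $\omega(r)=\bar z^Trz$, so that $|\omega|\le1$. Let $e_L$ be the unit vector of $H_L\otimes\mathbb C$ proportional to $x\mapsto(z^Tx)^L$. It corresponds to the tensor $z^{\otimes L}$. Hence $\ip{\pi_L(r)e_L}{e_L}=\omega(r)^L$ and $\ip{e_L}{\bar e_L}=0$. By Schur orthogonality, $\int|\omega|^{2j}=1/N_j$ for every $j$. Define
\[
q=N_{L/2}|\omega|^L,\qquad\zeta=N_{L/2}\operatorname{Re}\omega^L .
\]
Then $q$ is a probability density and $|\zeta|\le q$. Let $P$ be the orthogonal projector of $H_L$ on the plane spanned by $\operatorname{Re}e_L$ and $\operatorname{Im}e_L$. By Schur orthogonality again,
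\begin{equation}\label{zeta}
\widehat\zeta(L)=\frac{N_{L/2}}{2N_L}P,\qquad\widehat\zeta(\ell)=0\quad(\ell\ne L),
\end{equation}
and $N_{L/2}/N_L\asymp1$.

The envelope $q$ varies on the coarser scale $L^{-1/2}$. More precisely,
\begin{equation}\label{env}
\|\Delta^mq\|_1\lesssim L^m,\qquad\text{and hence}\qquad\|\widehat q(\ell)\|\lesssim1\wedge(L/\ell^2)^m .
\end{equation}
To see this, put $h=|\omega|^2$ and $p=L/2$. The function $1-h$ is smooth and nonnegative, so the first derivatives of $h$ are $O(\sqrt{1-h})$. Now $\Delta^mh^p$ is a sum of boundedly many terms $O(p^i)h^{p-i}\,\partial_1h\cdots\partial_ih$, where the invariant derivatives $\partial_1,\dots,\partial_i$ have positive orders adding up to $2m$. If $j$ of them have order one, then $i\le m+j/2$. For $p\ge8m$, such a term is bounded by a constant times
\[
p^m\big(p(1-h)\big)^{j/2}h^{p-2m}\lesssim p^mh^{\lfloor p/2\rfloor}.
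\]
Integrating and using $N_p\lesssim N_{\lfloor p/2\rfloor}$ proves \eqref{env}.

\emph{Step 2: positions.} Draw $r_1,\dots,r_{2J}$ independently from the Haar measure. For $\ell\ge1$, the matrices $\pi_\ell(r_i)$ are centred and orthogonal. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tro}, applied to their symmetric dilations, gives $\PP(\|\sum_i\pi_\ell(r_i)\|\ge x)\le2N_\ell e^{-x^2/(16J)}$. So with probability at least $3/4$,
\begin{equation}\label{hoeff}
\Big\|\sum_{i\le2J}\pi_\ell(r_i)\Big\|\lesssim(J\log2\ell)^{1/2}\qquad\text{for all }\ell\ge1 .
\end{equation}
The vector $\bar z$ is a rotation of $z$. Thus, for Haar distributed $r$, each entry of $P\pi_L(r)P$ in the basis $(e_L,\bar e_L)$ has modulus distributed as $|\omega|^L$. It follows that $\E\|P\pi_L(r)P\|\le4/N_{L/2}$.

Call $i$ bad if $\sum_{j\ne i}\|P\pi_L(r_i^{-1}r_j)P\|>1/2$. This has probability at most $16J/N_{L/2}\le1/8$. So with probability at least $3/4$, there are at most $J$ bad indices. Fix an outcome for which this and \eqref{hoeff} both hold, and relabel so that $1,\dots,J$ are not bad. By the Schur test, for all $x_1,\dots,x_J$ in the range of $P$,
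\begin{equation}\label{riesz}
\frac12\sum_i\|x_i\|^2\le\Big\|\sum_i\pi_L(r_i)x_i\Big\|^2\le\frac32\sum_i\|x_i\|^2 .
\end{equation}

\emph{Step 3: the family.} By \cite[Lemma 4.10]{Mas}, there is a set $\Theta\subset\{0,1\}^J$ of vectors with $k$ ones, at mutual Hamming distances at least $k/2$, such that $\log|\Theta|\ge0.233\,k\log(J/k)$. Set
\[
u_\theta(r)=1-2Jw+w\sum_{i\le2J}q(r_i^{-1}r)+w\sum_{i\le J}\theta_i\,\zeta(r_i^{-1}r).
\]
This is a probability density, since $|\zeta|\le q$, $\int\zeta=0$ and $2Jw\le16kwL^{\beta/2}\le1$. The envelopes do not depend on $\theta$, and translation by $r_i$ multiplies the Fourier matrices on the left by $\pi_\ell(r_i)$. Take $\rho=w\sqrt k$, and let $v$ be a unit vector in the range of $P$. Condition (b) of Lemma \ref{red} follows from \eqref{zeta} and \eqref{riesz}. Condition (c) follows from the last hypothesis.

It remains to check (a). By \eqref{besov}, \eqref{env} and $\Delta\zeta=-\lambda_L\zeta$,
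\[
|u_\theta|_\beta\lesssim JwL^{\beta/2}+kwL^\beta\lesssim1 .
\]
By \eqref{zeta}--\eqref{riesz}, and because $2m>\nu$,
\[
\sup_{\ell\ge1}\ell^\nu\|\widehat u_\theta(\ell)\|\lesssim w(J\log L)^{1/2}L^{\nu/2}+w\sqrt kL^\nu\lesssim L^{\beta/4-\nu/2}(\log L)^{1/2}+1 .
\]
This is bounded, since $\beta\le\nu$ and $\nu>0$. Lemma \ref{red} now gives the result.
\end{proof}

\subsubsection*{The block regime, and the intermediate regime for $d=2$}
Take $k=\lfloor N_{L/2}/512\rfloor$, $J=4k$ and $w=\delta$. Lemma \ref{beams} applies as soon as $L$ is large and both $\delta L^{b/2}$ and $\delta L^{b-a}$ are below a small constant. It gives the lower bound $\delta^2L^{b-2s}$. If $2s\ge b$, we take $L$ constant and obtain $\delta^2$. Otherwise we take $L\asymp\delta^{-1/\max(b/2,\,b-a)}$. This yields $\delta^{4s/b}$ when $2a\ge b$, and $\delta^{2-(b-2s)/(b-a)}$ when $2a<b$.

\subsubsection*{The sparse regime}
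Here $\alpha=2(\nu-\beta)<d-1$. Take
\[
k=4\lfloor L^\alpha\rfloor,\qquad w=\frac{L^{-a}}{64},\qquad J=4k\lfloor L^\iota\rfloor,\qquad\iota=\frac12\min(\beta,\ d-1-\alpha).
\]
The first three hypotheses of Lemma \ref{beams} hold for large $L$. If $\beta>0$, then $\log(J/k)\asymp\log L$, and the last one holds for $L\asymp(\delta\mathcal L)^{-1/a}$. If $\beta=0$, it holds for $L\asymp\delta^{-1/a}$. In both cases $kw^2\asymp L^{-2\nu}$, so the lower bound is $L^{-2s}$, as required.

\subsubsection*{The intermediate regime for $d\ge3$}
To gain the logarithm, we concentrate the kernel on the large values of a random matrix coefficient. We then show that the nonlinear part of this kernel hardly acts on $L^2(\Sp^d)$. Take an integer $L\asymp(\mathcal L/\delta)^{1/(b-a)}$, and put $N=N_L\gtrsim L^2$ and $t^2=\frac14\log L$. Let $v$ be uniform on the unit sphere of $H_L$, and let $\xi$ be an independent standard Gaussian vector of $H_L$. Define $X$, $F_\xi$ and $W$ by
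\[
X(r)=\ip{\pi_L(r)v}{\xi},\qquad F_\xi=e^{tX-t^2/2}=1+tX+W .
\]
Then $\widehat X(L)=\xi v^T/N$, and $\widehat X(\ell)=0$ for $\ell\ne L$.

\begin{lemma}\label{hidden}
Let $V=\sum_{\ell\ge1}e^{-\lambda_\ell/\lambda_L}\|\widehat W(\ell)\|_{\HS}^2$. If $d\ge3$, then $\E V\lesssim L^{-1/4}/N$.
\end{lemma}
\begin{proof}
Let $\chi_\ell$ be the character of $\pi_\ell$, and write $\chi=\chi_L$. The function $S=\sum_{\ell\ge1}e^{-\lambda_\ell/\lambda_L}\chi_\ell$ satisfies $\int S=0$ and $\|S\|_2\lesssim L^{1/2}$. Put $c_v(r)=\ip{\pi_L(r)v}{v}$. Given $v$, the covariance of $W(r)$ and $W(r')$ is $e^{t^2c}-1-t^2c$, where $c=c_v(r^{-1}r')$. Hence
\begin{equation}\label{series}
\E V=\sum_{j\ge2}\frac{t^{2j}}{j!}\int_G\E[c_v(r)^j]\,S(r)\,dr .
\end{equation}

We first show that $\|\chi^2\|_2\le L+1$. The integral $\int\chi^4$ is the dimension of the space of invariants in $H_L^{\otimes4}$. Such a tensor is determined by its values on $z_1^{\otimes L}\otimes\dots\otimes z_4^{\otimes L}$ for complex vectors with $z_i^Tz_i=0$. By the first fundamental theorem of invariant theory \cite{Weyl}, these values are combinations of monomials in the six products $z_i^Tz_j$, $i<j$. When $d=3$, one factor $\det(z_1,\dots,z_4)$ may also occur. The degree in each $z_i$ is $L$, which forces complementary pairs $\{i,j\}$ to have equal exponents. There are thus at most $\binom{L+2}2+\binom{L+1}2=(L+1)^2$ monomials.

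For $j=2$, we have
\[
\E[c_v(r)^2]=\frac{\chi(r)^2+\chi(r^2)+N}{N(N+2)} .
\]
The function $\frac12(\chi(r)^2+\chi(r^2))$ is the character of a subrepresentation of $\pi_L\otimes\pi_L$, so its $L^2$-norm is at most $L+1$. Since $\int S=0$, the corresponding integral in \eqref{series} is $O(L^{3/2}/N^2)$.

For $j\ge3$, note that $|c_v|\le1$, and that $v\mapsto c_v(r)$ is $2$-Lipschitz with mean $\chi(r)/N$. Concentration on the sphere gives
\[
\E|c_v(r)|^j\le\E|c_v(r)|^3\lesssim\chi(r)^2/N^2+N^{-3/2}.
\]
By the Cauchy--Schwarz inequality, the integral is $O(L^{3/2}/N^2+L^{1/2}/N^{3/2})$, uniformly in $j$.

As $N\gtrsim L^2$, all the integrals in \eqref{series} are $O(L^{-1/2}/N)$. The lemma follows because $e^{t^2}=L^{1/4}$.
\end{proof}

Fix $v$ such that the bound of Lemma \ref{hidden} holds conditionally on $v$. For large $L$, Markov's inequality shows that the set
\[
\Xi=\big\{\xi:\ V\le1/N,\ \ \|F_\xi\|_1\le4,\ \ \|\xi\|\le4N^{1/2}\big\}
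\]
has Gaussian measure at least $1/2$. For a small absolute constant $c>0$, every ball of radius $cN^{1/2}$ has Gaussian measure at most $e^{-N}$. So $\Xi$ contains a $cN^{1/2}$-separated set $\Theta$ with $|\Theta|\ge e^N/2$. For $\xi\in\Theta$, put
\[
u_\xi=1+\frac{L^{-\beta}}4\Big(e^{\Delta/\lambda_L}F_\xi-\int F_\xi\Big),\qquad\rho=\frac{tL^{-\beta}}{N^{1/2}} .
\]
Each $u_\xi$ is a probability density, and $|u_\xi|_\beta\lesssim1$ by \eqref{facts} and \eqref{besov}. For $\ell\ge1$,
\[
\widehat u_\xi(\ell)=\frac{L^{-\beta}}4e^{-\lambda_\ell/\lambda_L}\Big(\frac{t\,\xi v^T}N\mathbf 1_{\{\ell=L\}}+\widehat W(\ell)\Big).
\]
The definition of $\Xi$ then gives
\[
\sum_{\ell\ge1}e^{\lambda_\ell/\lambda_L}\|\widehat u_\xi(\ell)\|_{\HS}^2\lesssim\rho^2 .
\]
Since $2a<b$, we have $\rho^2L^{2\nu}\asymp t^2L^{2a-b}\to0$. This proves (a) and the second half of (b) in Lemma \ref{red}. For distinct $\xi,\xi'\in\Theta$ and large $L$,
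\[
\|(\widehat u_\xi(L)-\widehat u_{\xi'}(L))v\|\ge\frac{L^{-\beta}}{4eN^{1/2}}\big(ct-2\sqrt e\big)\gtrsim\rho ,
\]
which is the first half of (b). Finally, $b-a=\beta+d-1$, so our choice of $L$ gives $\rho^2\asymp\delta^2N$, and (c) holds. Lemma \ref{red} yields the lower bound $L^{2\nu-2s}\delta^2N\asymp\delta^2L^{b-2s}\asymp\Psi(\delta)$. This completes the proof of Theorem \ref{lower}. \qed

\begin{thebibliography}{99}\small
\bibitem{BTR} B. N. Bhaskar, G. Tang and B. Recht. Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.} 61, 2013.
\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 1989.
\bibitem{CH} L. Cavalier and N. W. Hengartner. Adaptive estimation for inverse problems with noisy operators. \emph{Inverse Problems} 21, 2005.
\bibitem{CKP} T. Coulhon, G. Kerkyacharian and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. \emph{J. Fourier Anal. Appl.} 18, 2012.
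\bibitem{DHPV} S. Delattre, M. Hoffmann, D. Picard and T. Vareschi. Blockwise SVD with error in the operator and application to blind deconvolution. \emph{Electron. J. Stat.} 6, 2274--2308, 2012. arXiv:1204.2964.
\bibitem{EK} S. Efromovich and V. Koltchinskii. On inverse problems with unknown operators. \emph{IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{Han} X. Han. Spherical harmonics with maximal $L^p$ ($2<p\le6$) norm growth. \emph{J. Geom. Anal.} 26, 2016.
\bibitem{HHK} D. M. Healy, H. Hendriks and P. T. Kim. Spherical deconvolution. \emph{J. Multivariate Anal.} 67, 1998.
\bibitem{HR} M. Hoffmann and M. Rei\ss. Nonlinear estimation for linear inverse problems with error in the operator. \emph{Ann. Statist.} 36, 2008.
\bibitem{JS} J. Johannes and M. Schwarz. Adaptive Gaussian inverse regression with partially unknown operator. arXiv:1204.1226.
\bibitem{KPP} G. Kerkyacharian, T. M. Pham Ngoc and D. Picard. Localized spherical deconvolution. \emph{Ann. Statist.} 39, 2011.
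\bibitem{KK} P. T. Kim and J.-Y. Koo. Optimal spherical deconvolution. \emph{J. Multivariate Anal.} 80, 2002.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Mas} P. Massart. \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Math. 1896, Springer, 2007.
\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In Lecture Notes in Math. 1738, Springer, 2000.
\bibitem{Neu} M. H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Statist.} 7, 1997.
\bibitem{RT} M. Rosenbaum and A. B. Tsybakov. Sparse recovery under matrix uncertainty. \emph{Ann. Statist.} 38, 2010.
\bibitem{Sog} C. D. Sogge. Oscillatory integrals and spherical harmonics. \emph{Duke Math. J.} 53, 1986.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
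\bibitem{Tsy03} A. B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, Springer, 2003.
\bibitem{Tsy09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Var} T. Vareschi. Application of second generation wavelets to blind spherical deconvolution. arXiv:1301.3289.
\bibitem{VSC} N. Th. Varopoulos, L. Saloff-Coste and T. Coulhon. \emph{Analysis and Geometry on Groups}. Cambridge University Press, 1992.
\bibitem{Weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\end{thebibliography}
\end{document}
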